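# The Forgetting Threshold of the Ellipsoid Method for Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The improved ellipsoid method of Yang, Jin and Ye forgets a fraction $c$ of its second order information at each mistake. We ask how large $c$ can be before the method stops learning separable data. For margin $\gamma$, we show that it converges in every dimension and from every initial ellipsoid if and only if $c\le 4\gamma/(1+\gamma)^2$. Above this value there is a critical dimension, which we locate to within an additive $8/(1-\gamma^2)$. In each fixed dimension $d\ge3$, the threshold is asymptotic to $4d\gamma/(d-1)$ as $\gamma\to0$. We also give tight mistake bounds for both of their methods. The classical method makes $\Theta(\min\{1/\gamma^2,d/\gamma\})$ mistakes in the worst case. Under the best of all forgetting schedules, the improved method makes $\Theta\big(\frac d\gamma\ln(1+\frac1{d\gamma})\big)$.

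## 1. Introduction

Many online classifiers keep a positive definite matrix beside the weight vector and use it to choose the direction of each update. Examples include the second order Perceptron (Cesa-Bianchi et al., 2005), AROW (Crammer et al., 2009), and the two ellipsoid methods of Yang et al. (2009), called CELLIP and IELLIP. In the first two, the inverse matrix is a regularized sum of outer products of examples. In IELLIP it is a moving average of self-normalized outer products. A mistake at trial $t$ discounts the old average by $1-c_t$, and the weight vector takes a passive-aggressive step (Crammer et al., 2006) in the current metric.

Yang et al. interpret the schedule $c_t=cb^{t-1}$ as the memory of the learner. Their analysis covers only $b<1$, where the matrix soon stops changing. This leaves two questions. (I) *Stability.* How fast can the learner keep forgetting and still converge on separable data? (II) *Benefit.* How much can any schedule gain over the Perceptron bound $1/\gamma^2$?

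The closest earlier result concerns the space dilation method of Shor (1970; 1985, Chapter 3). Suppose that the subgradients $g$ of $f$ satisfy
$$L_1(f(x)-f^*)\le g^\top(x-x^*)\le L_2(f(x)-f^*).$$
Shor shows that, with a suitable step, a dilation coefficient of at most $(L_2+L_1)/(L_2-L_1)$ keeps the distance to $x^*$ from growing in the dilated metric. Applied to IELLIP, his argument gives the sufficient condition $c\le4\gamma/(1+\gamma)^2$, and we claim no novelty for that direction. We know of no earlier converse, and of no tight mistake bound for either ellipsoid method.

We first improve Shor's condition in every finite dimension. Our main result is that the improved condition is asymptotically sharp, both for large dimension and for small margin. We prove this by constructing separable sequences on which IELLIP errs at every trial. We then answer question (II) for all schedules at once.

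## 2. Mistake Bounds for the Ellipsoid Methods

We recall the two methods, treat the classical one briefly, and then study the improved one.

### 2.1. Introduction to the Two Methods

Write $z_t=y_tx_t$ for the signed examples, and let $0<\gamma<1$. A sequence is *$\gamma$-separable* if $|z_t|\le1$ and $u^\top z_t\ge\gamma$ for all $t$, for some unit vector $u$. Both methods start from $w=0$, predict $\operatorname{sign}(w^\top x)$, and update only on mistakes. A prime denotes a value after an update. We write $A=P^{-1}$ and $\|v\|_A^2=v^\top Av$.

We take $\operatorname{sign}(0)$ to be a fixed label. Since $(x,y)$ and $(-x,-y)$ give the same $z$, an example with $w^\top z=0$ can be presented either as a mistake or as a correct prediction.

CELLIP has a parameter $a\in(0,1)$ and starts from $P_1=(1+(1-a)\gamma)I$. With $\sigma=\|z\|_P$, $g=z/\sigma$ and $\alpha=(a\gamma-w^\top z)/\sigma$, its update is
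$$w'=w+\alpha Pg,\qquad P'=(1-\alpha^2)P-2\alpha(1-\alpha)Pgg^\top P. \tag{1}$$

In IELLIP, the target margin only scales $w$, and a scalar factor in $P$ has no effect on predictions. Removing both, its update with forgetting factor $c\in[0,1)$ is
$$w'=w+\omega(1-w^\top z)Pz,\qquad P'=P-c\,\omega Pzz^\top P,\qquad \omega=\frac1{z^\top Pz}. \tag{2}$$
Put $\theta=1/(1-c)$ and $\beta=\theta-1$. Then
$$w'^\top z=1,\qquad A'=A+\beta\omega zz^\top\preceq\theta A,\qquad \det A'=\theta\det A. \tag{3}$$

### 2.2. The Classical Ellipsoid Method

Yang et al. give CELLIP a mistake bound of order $\gamma^{-2}\ln(1/\gamma)$. The true order is smaller, and it will serve as a baseline for IELLIP.

**Theorem 1.** *On every $\gamma$-separable sequence, CELLIP makes at most $\min\{2/(a\gamma)^2,\ 3d/(a\gamma)\}$ mistakes. For $d\ge3$ and $\gamma\le1/6$, some $\gamma$-separable sequence forces $\Omega(\min\{1/\gamma^2,d/\gamma\})$ mistakes.*

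The proof is in Appendix A.

### 2.3. The Forgetting Threshold of the Improved Ellipsoid Method

Let $c_t=c\in(0,1)$ be constant. We call $c$ *safe* for $(d,\gamma)$ if IELLIP makes finitely many mistakes on every $\gamma$-separable sequence in $\mathbb R^d$, from every $P_1\succ0$. Changing $P_1$ is the same as changing the coordinates of the data. Safety therefore means that the method with $P_1=I$ converges in every linear coordinate system. Define
$$\rho=\frac{1-\gamma}{1+\gamma},\qquad \kappa=\theta\rho^2,\qquad D=\begin{cases}\ln\theta/\ln\kappa&\text{if }\kappa>1,\\ \infty&\text{if }\kappa\le1.\end{cases}$$
The following identity is the form that Shor's one-step argument takes here.

**Lemma 1.** *For every $v\in\mathbb R^d$,*
$$\|v-w'\|_{A'}^2=\|v-w\|_A^2+\omega\big[\theta(v^\top z-1)^2-((v-w)^\top z)^2\big].$$

*Proof.* Split $v-w$ into a multiple of $Pz$ and a vector in $z^\perp$. The parts are orthogonal under both $A$ and $A'$. The second part and its norm do not change. The first has squared norm $\omega((v-w)^\top z)^2$ before the update, and $\theta\omega(v^\top z-1)^2$ after it. □

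**Theorem 2.** *If IELLIP makes $M$ mistakes on a finite $\gamma$-separable sequence, then*
$$d\,(\theta^{M/d}-1)\le\frac{\beta\,\lambda_{\max}(P_1)}{\gamma^2\,\lambda_{\min}(P_1)}\sum_{i=0}^{M-1}\kappa^i. \tag{4}$$
*Hence $c$ is safe whenever $d<D$. For $d\ge2$, this condition is $c<1-\rho^{2d/(d-1)}$.*

*Proof.* Change coordinates so that $P_1=I$. We still have $\gamma\le u^\top z\le1$, and now $|u|^2|z|^2$ is at most the condition number of the original $P_1$.

Let $v=u/(1-\rho)$. Then $v^\top z\in[1/(1+\rho),1/(1-\rho)]$, so on a mistake
$$|v^\top z-1|\le\rho\,v^\top z\le\rho\,(v-w)^\top z.$$
At the $i$th mistake, let $q_i=\|v-w\|_A^2$ and $k_i=\omega_i((v-w)^\top z)^2$. Cauchy–Schwarz gives $k_i\le q_i$, and Lemma 1 gives $q_{i+1}\le q_i+(\kappa-1)k_i$. The sums $H_i=k_1+\dots+k_i$ therefore satisfy
$$H_{i+1}\le H_i+q_{i+1}\le q_1+\kappa H_i.$$
Since $\omega_i\le(1+\rho)^2k_i$ and $(1+\rho)^2q_1=|u|^2/\gamma^2$, we get $\sum_i\omega_i\le|u|^2\gamma^{-2}\sum_{i<M}\kappa^i$. By (3) and the AM–GM inequality,
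$$d\,\theta^{M/d}\le\operatorname{tr}A=d+\beta\sum_i\omega_i|z_i|^2.$$
This proves (4). If $d<D$, then $\theta^{1/d}>\max\{1,\kappa\}$, so (4) bounds $M$. □

Shor's condition is $\kappa\le1$. Theorem 2 allows the distance to $v$ to grow, provided that the matrix grows faster. Our main theorem shows that there is almost no further room.

**Theorem 3.**

*(a) If $d>D+\min\{D,\ 8/(1-\gamma^2)\}$, then $c$ is not safe.*

*(b) Fix $d\ge3$ and $\lambda_0>4d/(d-1)$. For all sufficiently small $\gamma$, no $c\ge\lambda_0\gamma$ is safe.*

The proof is in Appendix B. The adversary mixes examples of the smallest and largest possible margin, so that the distance to $v$ grows at nearly the rate allowed by Theorem 2. The difficulty is to keep these examples bounded. To do so, the adversary steers the learner's error among the $d-1$ directions orthogonal to $u$, which makes them share the growth of $\det A$ evenly.

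**Corollary 4.** *A factor $c$ is safe in every dimension if and only if $c\le4\gamma/(1+\gamma)^2$. For fixed $d\ge3$ and $\gamma\to0$, the transition from safe to unsafe occurs at $c=(1+o(1))\,4d\gamma/(d-1)$.*

*Proof.* We have $D=\infty$ exactly when $c\le1-\rho^2=4\gamma/(1+\gamma)^2$. Also $1-\rho^{2d/(d-1)}\sim4d\gamma/(d-1)$. Apply Theorems 2 and 3. □

### 2.4. Arbitrary Forgetting Schedules

We now fix the standard initialization $P_1=I$ and allow any schedule $c_t\in[0,1)$ indexed by the trial. Let $M^*$ be the supremum of the number of mistakes over $\gamma$-separable sequences.

**Theorem 5.** *Let $d\ge3$ and $\gamma\le10^{-5}$. All implied constants are absolute.*

*(a) If $\liminf c_t=0$, then $M^*\ge1/(8\gamma^2)$.*

*(b) If $c_t=c\in(0,\gamma]$, then $M^*=\Theta\big(\frac dc\ln(1+\frac c{d\gamma^2})\big)$.*

*(c) If $c_t=c\ge5000\gamma$, then IELLIP errs at every trial of some infinite $\gamma$-separable sequence contained in a plane.*

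*(d) Every schedule has $M^*=\Omega\big(\frac d\gamma\ln(1+\frac1{d\gamma})\big)$, and $c_t=\gamma$ attains this order.*

The proof is in Appendix C. By (a), the schedules $cb^{t-1}$ with $b<1$ do not improve the order of the Perceptron bound, even in three dimensions.

*Remark.* Theorem 4 of Yang et al. states, for separable data, that $M\le1/\gamma^2$ whenever $b+c<1$. Its proof replaces $(u^\top x_t)^2$ by $\gamma^2$, and the statement needs a dependence on $c$. Take $b=0$ and $\gamma=0.1$. Present $(\frac12,\frac12)$, and then $(0.1,-\frac12)$ and $(0.1,\frac12)$ alternately. In the limit $c\to1$, the vector $w$ alternates between $(\frac{10}3,-\frac43)$ and $(0,2)$, with $w^\top z<0$ each time. By continuity, $M\to\infty$ as $c\to1$. We do not use that theorem.

## 3. Evaluation of the Bounds

Table 1 evaluates Theorems 2 and 3(a) at $\gamma=0.1$. Shor's condition gives $c\le0.33057\ldots$ in every dimension.

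*Table 1. Proved bounds on the forgetting threshold for $\gamma=0.1$.*

| Dimension | Safe up to | Unsafe from |
|---|---|---|
| 3 | 0.452 | 0.701 |
| 16 | 0.348 | 0.368 |
| 256 | 0.33163 | 0.33167 |

When $d\gamma$ is small, Theorems 1 and 5 show that both methods can beat the Perceptron bound. For fixed $a$, CELLIP is better than every version of IELLIP by a factor of order $\ln(1/(d\gamma))$. Neither has the logarithmic dependence on $1/\gamma$ that the central-cut ellipsoid method achieves as a learner (Maass & Turán, 1994).

## 4. Conclusion

We have determined the dimension-free forgetting threshold of IELLIP exactly, and the threshold in each dimension $d\ge3$ asymptotically. A constant factor of order $\gamma$ is the best schedule up to constants.

Two constants remain open. In the plane, we place the threshold only between $(8-o(1))\gamma$ and $5000\gamma$. For $P_1=I$ with examples in the unit ball, we likewise determine it only up to a constant factor, because Theorem 3 uses a diagonal $P_1$. Our lower bounds also use examples of different lengths, and do not cover examples normalized to length exactly one.

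## Appendix A: Proof of Theorem 1

**Upper bound.** By Theorem 1 of Yang et al., the ellipsoid $\{v:\|v-w\|_A\le1\}$ always contains $u$. Hence $0<\alpha<g^\top(u-w)\le1$, and $0\prec P\preceq2I$.

Since $\alpha\sigma\ge a\gamma$ and $\sigma^2\le\lambda_{\max}(P)$, each mistake lowers $\lambda_{\max}(P)$ by at least $a^2\gamma^2$. This gives the first bound.

For the second we use a trace potential, in the spirit of the horizon-free analysis of Cai et al. (2026) for online inverse optimization. From $Pgg^\top P\preceq P$ and (1), we have $P'\preceq P-\alpha Pgg^\top P$. Concavity of $\operatorname{tr}P^{1/2}$, followed by Jensen's inequality with $|z|\le1$, gives
$$\operatorname{tr}P^{1/2}-\operatorname{tr}P'^{1/2}\ge\frac{\alpha\,z^\top P^{3/2}z}{2\sigma^2}\ge\frac{\alpha\sigma}2\ge\frac{a\gamma}2.$$
The potential starts at no more than $\sqrt2\,d$, so the bound follows.

**Lower bound.** We use examples with $u^\top z=\gamma$ and $w^\top z=0$, and continue while
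$$|w|\le a/4,\qquad \operatorname{tr}(P_1-P)\le(d-2)/2. \tag{5}$$
If $w=0$, put $z_0=\gamma u$. Otherwise let $W=w-(u^\top w)u$. The last update made $w^\top z=a\gamma$ for the previous example, so $|W|\ge3a\gamma/4$. Put $z_0=\gamma u-\gamma(u^\top w)W/|W|^2$. In both cases $|z_0|\le1/2$.

By (5), some unit vector $\nu\perp u,w$ has $\nu^\top P\nu\ge1/2$. Choose its sign so that $\nu^\top Pz_0\ge0$, and present $z=z_0+\nu/2$. Then $\sigma^2\ge1/8$ and $\alpha\le3a\gamma$. The trace of $P$ drops by at most $18d\gamma^2+12\gamma$, and
$$\|w'\|_{A'}^2=\frac{\|w\|_A^2}{1-\alpha^2}+\frac{\alpha^2}{(1-\alpha)^2}.$$
After $N\le1/\gamma^2$ steps we therefore have $|w|^2\le2\|w\|_A^2=O(Na^2\gamma^2)$. So (5) holds for $\Omega(\min\{1/\gamma^2,d/\gamma\})$ steps. □

## Appendix B: Proof of Theorem 3

### B.1. Examples on the Decision Boundary

In all constructions below, $P_1=I$, $u=e_1$, and every example satisfies $w^\top z=0$. Write $s=u^\top z$ and $m=\|w\|_A^2$. By (2) and (3),
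$$A'w'=Aw+\theta\omega z,\qquad A'u=Au+\beta\omega sz. \tag{6}$$
Summing over past mistakes gives
$$m=\sum_i\theta\omega_i,\qquad u^\top Aw=\sum_i\theta\omega_is_i,\qquad A_{11}=1+\sum_i\beta\omega_is_i^2. \tag{7}$$

Fix a positive multiple $v$ of $u$. When $v$ and $w$ are independent, define
$$\mu=v^\top Aw/m,\qquad h=\|v-\mu w\|_A^2.$$
A *step* is specified by $\tau>0$, an angle $|\varphi|<\pi/2$, and an $A$-unit vector $\nu$ that is $A$-orthogonal to $v$ and $w$. It presents
$$z=\frac{An}{\tau\sqrt k},\qquad\text{where}\quad n=\frac{v-\mu w}{\sqrt h}\cos\varphi+\nu\sin\varphi,\quad k=h\cos^2\varphi.$$
We call the step *full* if $\varphi=0$, in which case no $\nu$ is needed.

**Lemma 2.** *A step has $w^\top z=0$, $v^\top z=1/\tau$, $\omega=\tau^2k$ and $w'=w+\tau\sqrt k\,n$. Moreover,*
$$m'=m+\theta\tau^2k,\qquad \mu'm'=\mu m+\theta\tau k,$$
$$h'm'=h\big[m'\sin^2\varphi+\theta(1-\tau\mu)^2m\cos^2\varphi\big]. \tag{8}$$
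*In particular, $\mu'$ is a convex combination of $\mu$ and $1/\tau$.*

*Proof.* The first four claims follow by substitution. The new metric stretches $n$ by $\sqrt\theta$ and is unchanged on the $A$-orthogonal complement of $n$. In suitable $A'$-orthonormal coordinates,
$$w'=(\sqrt m,\ \tau\sqrt{\theta k},\ 0),\qquad v=(\mu\sqrt m,\ \sqrt{\theta k},\ \sqrt h\sin\varphi).$$
The remaining claims follow, since $h'm'$ is the Gram determinant of these vectors. □

### B.2. Setup for Both Parts

It suffices to construct a *bounded* infinite sequence of mistakes with $s\in\{\gamma,1\}$. Indeed, the hypotheses are strict inequalities, so we may run the construction with a slightly larger $\tilde\gamma$. For small $\epsilon$, the map $T=\operatorname{diag}(\gamma/\tilde\gamma,\epsilon,\dots,\epsilon)$ makes that sequence $\gamma$-separable. IELLIP started from $P_1=T^{-2}$ makes the same mistakes on the image.

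Here $\kappa>1$. Take $v=u/(1-\rho)$. A step is *long* if $\tau=1-\rho$, so that $s=1$. It is *short* if $\tau=1+\rho$, so that $s=\gamma$. The first example is $e_1+e_2$, which we count as long with $k=\omega/\tau^2$.

Let $q=\|v-w\|_A^2$ and $p=(v-w)^\top Aw=(\mu-1)m$. Then $h=q-p^2/m$ and $k\le q$. Lemma 1 and (7) give
$$q'=q+(\kappa-1)k,\qquad p'=p+\theta\tau(1-\tau)k,\qquad \|v\|_{A'}^2=\|v\|_A^2+\beta k. \tag{9}$$
Let $q_1=|v|^2$ be the initial value of $q$. Since $(1-\tau)^2=\rho^2$, we also have
$$m+2p=K(q-q_1),\qquad K=\frac{\theta(1-\rho^2)}{\kappa-1}. \tag{10}$$

To control the size of the examples, put $\chi=z/s-Au/A_{11}$. By (6), a step moves $Au/A_{11}$ by $\chi$ times a number in $[0,1]$. The examples are therefore bounded if
$$\sum_t|\chi_t|<\infty. \tag{11}$$
The vector $\chi$ lies in $u^\perp$, so it is $P$-orthogonal to $Au$. Hence
$$\|\chi\|_P^2\le\frac1{\omega s^2}. \tag{12}$$

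### B.3. Proof of Part (a)

The hypothesis implies $d\ge3$, since $D>1$. In this part, the constants $C$ and the constants in $\asymp$ may depend on everything except the trial.

The adversary takes a short step when $p\ge0$ and a long step otherwise. In both cases $|1-\tau\mu|\ge\rho$. By (8),
$$h'm'\ge hm\ \text{ for every step},\qquad h'm'\ge\kappa hm\ \text{ for a full step}. \tag{13}$$
In particular $h$ stays positive. Define
$$\xi=Aw-\frac{u^\top Aw}{A_{11}}Au.$$
This vector spans $\operatorname{span}(Au,Aw)\cap u^\perp$, and $\|\xi\|_P^2\le m$. We say that the state is *aligned with* $e_j$ if $\xi$ is parallel to $e_j$. After the first example it is aligned with $e_2$. A full step has $z\in\operatorname{span}(Au,Aw)$, so by (6) it preserves alignment. The next lemma changes the alignment in one step.

**Lemma 3.** *Suppose that $p\ge0$ and the state is aligned with $e_j$. For any $l\ge2$, some short step with $\tan^2\varphi\le\theta(\tau\mu-1)$ leaves it aligned with $e_l$.*

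*Proof.* If $l=j$, take a full step. Otherwise choose $\nu$ in $\operatorname{span}(v,w,Pe_l)$. Then $\xi'$ is a continuous, nonzero function of $\varphi$ with values in $\operatorname{span}(e_j,e_l)$. A direct calculation gives
$$A'(v-\mu w')=A\big[v-\mu w-(1+\theta(\tau\mu-1))\sqrt k\,n\big].$$
Let $\tan^2\varphi^*=\theta(\tau\mu-1)$. At $\varphi=\pm\varphi^*$ the bracket is a nonzero multiple of $\nu$. Since $A\nu\in u^\perp$, the vector $\xi'$ is then parallel to $A\nu$.

Reversing $\varphi$ reflects the configuration in $\nu$, so $\xi'(-\varphi^*)=-\xi'(\varphi^*)$. A path from a vector to its negative in the punctured plane meets every line through the origin. □

We call this step a *turn*. Fix a large integer $N$. The adversary repeats the following cycle. It takes $N$ full steps and continues with full steps until $p\ge0$. It then turns to the axis $e_l$, $l\ge2$, with the largest $P_{ll}$.

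**All quantities have the same scale.** By (7) and (9), $m\asymp q\asymp A_{11}$, and $q'\le\kappa q$. So $r=h/m$ is bounded above. Also $0<\mu\le1/(1-\rho)$, so (8) gives $r'\le Cr$.

By (13), $r'\ge r/(1+4\theta r)^2$, with an extra factor $\kappa$ on a full step. Turns are never consecutive, so any two consecutive steps increase $r$ when $r$ is small enough. Thus $r$ is bounded below. The angles in Lemma 3 are bounded away from $\pi/2$, and we conclude that $h\asymp k\asymp\omega\asymp q$.

Since $k\le q'/\kappa$ and $q$ increases, induction using (9) gives
$$-(1+\rho)\le\rho p/q\le1-\rho. \tag{14}$$
Each long step raises $p$ by at least $q/C$. Runs of long steps therefore have bounded length, and the same argument applies to short steps. In particular, cycles have bounded length.

**Growth of $q$.** We claim that for some $\eta>D/d$ independent of $N$,
$$q_t\ge\kappa^{\eta(1-1/N)t}/C. \tag{15}$$
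From (13) and $hm\le Cq^2$, the inequality holds with $\eta=1/2$. In particular $q\to\infty$. Put
$$J=\frac4{1-\gamma^2}=\frac{(1+\rho)^2}\rho.$$
If $D\le2J$, the hypothesis is $d>2D$, and the claim is proved.

Suppose that $D>2J$. We use $\ln\kappa\ge1-1/\kappa$ and $1-\rho^2\ge\rho\ln(1/\rho^2)=\rho(D-1)\ln\kappa$. Together these give $K\ge(D-1)/\rho$. With $x=\rho p/q$, equation (10) then yields, as $t\to\infty$,
$$1-\frac hq=\frac{p^2}{mq}\le\frac{x^2}{\rho\,(D-1-2x-o(1))}.$$
On the interval (14), the right side is largest at an endpoint. The endpoint values are
$$\frac J{D+1+2\rho-o(1)}\qquad\text{and}\qquad\frac{J-4}{D-3+2\rho-o(1)},$$
and both are eventually at most $J/D$. Every later full step therefore has
$$q'/q=1+(\kappa-1)h/q\ge\kappa^{1-J/D}.$$
So (15) holds with $\eta=1-J/D$. Moreover $D/\eta=D+JD/(D-J)\le D+2J<d$, which proves the claim.

Choose $N$ so that $d\eta(1-1/N)>D$. Since $\theta=\kappa^D$, the ratio $\theta^t/q_t^d$ now decays geometrically.

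**The examples are bounded.** The lower right $(d-1)\times(d-1)$ block of $P$ has determinant $A_{11}/\det A$. By Hadamard's inequality, an axis $e_j$ satisfies
$$P_{jj}\ge(q_t/\theta^t)^{1/(d-1)}/C \tag{16}$$
when it is chosen. Since $P'\succeq P/\theta$ and cycles have bounded length, (16) remains true, with a larger $C$, until the next turn is complete.

For a full step, $\chi$ is parallel to $e_j$. So (12) gives $|\chi|^2\le C/(qP_{jj})$.

For a turn from $e_j$ to $e_l$, we use (6) and (7), with sums that include the turn:
$$\xi'-\xi=\omega\gamma\Big(\theta-\beta\gamma\frac{u^\top A'w'}{A'_{11}}\Big)\chi=\omega\gamma\theta\,\frac{1+\beta(1-\gamma)\sum_{\rm long}\omega_i}{A'_{11}}\,\chi.$$
Before the turn we have $p\ge0$, so (9) gives $\sum_{\rm long}k_i\ge\sum_{\rm short}k_i$ over the earlier steps. The coefficient of $\chi$ is therefore at least $q/C$. Also $|\xi|^2P_{jj}\le m$ and $|\xi'|^2P'_{ll}\le m'$. Hence $|\chi|^2\le C/(q\min\{P_{jj},P'_{ll}\})$.

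In both cases (16) gives
$$|\chi_t|^2\le C(\theta^t/q_t^d)^{1/(d-1)},$$
and (11) follows. □

### B.4. Proof of Part (b)

Theorem 5(c), proved independently in Appendix C, covers $c\ge5000\gamma$. So let $c=\lambda\gamma$ with $\lambda\in[\lambda_0,5000]$, and put $\delta=\gamma^{1/3}$. Asymptotic notation now refers to $\gamma\to0$, uniformly in $\lambda$ and in the trial. We have $\kappa-1=(\lambda-4+o(1))\gamma$ and $K\asymp1$.

Let $W$ consist of the last $d-1$ coordinates of $w$. Let $B$ be the inverse of the lower right block of $P$. This is the metric that $A$ induces on $\mathbb R^d/\mathbb Ru$. It satisfies
$$\det B=\det A/A_{11},\qquad B\preceq B'\preceq\theta B,\qquad \|W\|_B^2=hm/\|v\|_A^2.$$
By Lemma 2,
$$W'=(1-\tau\mu\cos^2\varphi)W+\tau\sqrt h\cos\varphi\sin\varphi\ \bar\nu, \tag{17}$$
where $\bar\nu$ may be any $B$-unit vector that is $B$-orthogonal to $W$.

Start with full steps chosen by the sign of $p$, as in B.3. Stop just after a long step that leaves $p\ge0$ and $q\ge2q_1$. By (14), $0\le p\le3\gamma q$. From then on, repeat the following block.

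1. Let $B_0$ be the current $B$, and let $f$ be a unit eigenvector for its least eigenvalue.
2. Take $\lceil\pi/\delta\rceil$ short steps with $\cos\varphi=\delta$, each turning $W$ toward $f$. If $W$ is parallel to $f$, use any admissible $\bar\nu$.
3. Take full long steps until $p\ge0$.

**Length of a block.** While $|p|\le10\delta q$, equation (10) gives
$$m\asymp q,\qquad m\le\|v\|_A^2=m+2p+q=O(m),\qquad h=(1-o(1))q.$$
By (9), each short step lowers $p$ by $(2+o(1))\delta^2q$, and each long step raises it by $(2+o(1))\gamma q$. Thus $p$ falls to $-(2\pi+o(1))\delta q$. It then returns to $[0,3\gamma q]$ in $(\pi+o(1))\delta/\gamma$ long steps.

These estimates therefore hold throughout every block. Short steps form an $O(\delta)$ fraction of a block, and within the block $B_0\preceq B\preceq(1+O(\delta))B_0$.

**Direction of $W$.** By (17), each short step turns $W$ through a $B$-angle between $1.5\delta$ and $O(\delta)$. The change of metric alters angles by $O(\gamma)=o(\delta)$. After the short steps, the angle between $W$ and $f$ is therefore $O(\delta)$. Long steps only rescale $W$.

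Put $\hat\xi=BW/\|W\|_B$. During the long steps we have $\hat\xi=B_0^{1/2}(f+O(\delta))$, so
$$|\hat\xi|^2\le\frac{1+o(1)}{d-1}\operatorname{tr}B.$$

**Growth of $\operatorname{tr}B$.** A full step subtracts a multiple of $WW^\top$ from $B^{-1}$. Hence $B'=B+\bar\beta\,\hat\xi\hat\xi^\top$, where $1+\bar\beta=\theta A_{11}/A'_{11}$ by comparison of determinants.

By (9) and $\beta\ge\kappa-1$, we have $\|v\|_A^2\le\beta q/(\kappa-1)$. So a long step has
$$A'_{11}/A_{11}\ge q'/q=1+(\lambda-4+o(1))\gamma.$$
It follows that $\bar\beta\le(4+o(1))\gamma$. A long step therefore changes $\ln(\operatorname{tr}B/q)$ by at most
$$\Big(\frac4{d-1}-(\lambda-4)+o(1)\Big)\gamma\le-\Big(\lambda_0-\frac{4d}{d-1}-o(1)\Big)\gamma.$$
A short step raises it by $O(\gamma)$, and short steps form a vanishing fraction of each block. So $\operatorname{tr}B/q$ decays geometrically once $\gamma$ is small.

Finally, $\omega s^2=(1-\rho)^2k\ge(1-\rho)^2\delta^2q/2$. By (12), $|\chi|^2$ is at most a constant depending on $\gamma$ times $\operatorname{tr}B/q$. This proves (11). □

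## Appendix C: Proof of Theorem 5

**Upper bound in (b).** Apply Lemma 1 with $v=u/\gamma$, and put $x=v^\top z\in[1,1/\gamma]$. On a mistake, the bracket is at most $\theta(x-1)^2-x^2$. This function is convex, and for $c\le\gamma$ it is at most $-1$ at both endpoints. Hence $\sum_i\omega_i\le1/\gamma^2$. The trace argument of Theorem 2 gives
$$M\le\frac{d}{\ln\theta}\ln\Big(1+\frac\beta{d\gamma^2}\Big).$$

**Lower bounds in (a) and (b).** Suppose that $c_t/(1-c_t)\le\beta$ for infinitely many $t$, where $0<\beta\le1/8$. We force mistakes only at these trials. At other trials the pending example is presented as a correct prediction. We claim that
$$M^*\ge\frac{d-2}{4\beta}\ln\Big(1+\frac\beta{2(d-2)\gamma^2}\Big). \tag{18}$$

Take $v=u$ and use only examples with $s=\gamma$. Let $S=\sum_i\omega_i$. The identities (7) hold with the factors of the individual trials, and they give $h=1-\gamma^2S$. We continue while $S\le1/(2\gamma^2)$.

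Let $z_0$ be the example of a full step with $s=\gamma$, or $z_0=\gamma u$ at the start. Since $\operatorname{tr}(A-I)\le\beta S$,
$$|z_0|^2\le(1+\beta S)\gamma^2/h\le2\gamma^2+\beta\le1/4.$$
Some Euclidean unit vector $\nu\perp u,w$ has $\nu^\top A\nu\le1+\beta S/(d-2)$. Present $z=z_0+\nu/2$.

Since $Pz_0\in\operatorname{span}(u,w)$, we have $\nu^\top Pz_0=0$. Thus
$$\omega\le\frac4{\nu^\top P\nu}\le4\nu^\top A\nu.$$
Each mistake therefore multiplies $1+\beta S/(d-2)$ by at most $1+4\beta/(d-2)$. This proves (18), and with it (b). Letting $\beta\to0$ proves (a).

**Proof of (c).** Work in the first two coordinates, with $v=u$ and $\epsilon=c/1000$. The first example is $(\epsilon,\epsilon)$. It leaves
$$w=\frac{(1,1)}{2\epsilon},\qquad m=\frac\theta{2\epsilon^2},\qquad\mu=\epsilon,\qquad h=\frac12.$$
All later steps are full. We take a long step, with $s=1$, if $\mu<6\epsilon$. Otherwise we take a short step, with $s=\epsilon$. Thus $\mu\ge\epsilon$ always. For $r=h/m$ and $X=\theta r/s^2$, Lemma 2 gives
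$$r'=\theta r\Big(1-\frac{\mu'}s\Big)^2=\frac{(s-\mu)^2X}{(1+X)^2}\ge\frac{(s-\mu)^2}4\min\Big\{X,\frac1X\Big\}. \tag{19}$$
By (7), $h\le A_{11}\le1+c\mu m$. Therefore
$$r\le2\epsilon^2+c\mu\le2c\mu. \tag{20}$$

Put $r_0=\epsilon^3/(2\theta c)$. We have $r\ge r_0$ after the first example, and we claim that this also holds after every short step.

In a run of long steps, every step but the last has $\mu'<6\epsilon$. It therefore multiplies $r$ by at least $\theta(1-6\epsilon)^2\ge\sqrt\theta$. Before the last step of the run, (20) gives $r\le12c\epsilon$. So by (19) that step leaves
$$r'\ge\tfrac15\min\{\theta r,1/(\theta r)\}\ge r_0/5.$$
A short step has $\mu\ge6\epsilon$, so (19) and (20) give
$$r'\ge\min\Big\{6r,\ \frac{(\mu-\epsilon)^2\epsilon^2}{8\theta c\mu}\Big\}\ge r_0.$$
This proves the claim.

A run of $\ell$ long steps consequently satisfies $r_0\theta^{(\ell-1)/2}\le12c\epsilon$. Since $\ln\theta\ge c$,
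$$\ell\le3+\frac{2\ln(24\cdot10^6)}{c}\le\frac{0.037}\epsilon. \tag{21}$$

Each step multiplies the second coordinate $W$ of $w$ by $1-\mu/s$. By (21), a run of long steps keeps at least $3/4$ of $|W|$. A short step multiplies $|W|$ by at least $5$. Counting the first example as short step number zero, we have $|W|\ge3^i/(2\epsilon)$ after short step $i$.

Write $z_t=s_t(1,\zeta_t)$. From $w_{t+1}^\top z_t=1$ and $w_{t+1}^\top z_{t+1}=0$ we get
$$|\zeta_{t+1}-\zeta_t|=\frac1{s_t|W_{t+1}|}.$$
Short step $i$ and the run that follows it change $\zeta$ by at most $2.1\cdot3^{-i}$ in total. Since $\zeta_1=1$, we obtain $|\zeta_t|\le4.15$ and $|z_t|<5$.

Scaling all examples by $1/5$ does not change the mistakes. The scaled sequence lies in the unit ball and has margin $\epsilon/5=c/5000\ge\gamma$.

**Proof of (d).** The upper bound is (b) with $c=\gamma$. For the lower bound, let $c\in[0,1]$ be a limit point of the schedule. As before, unwanted trials can be skipped.

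If $c<5000\gamma$, apply (18) with $\beta=10^4\gamma$.

If $5000\gamma\le c<1$, fix any finite prefix of the margins $s_t$ used in (c). The examples of the corresponding full steps depend continuously on the forgetting factors. Their norms stay below $5$ if we use only trials with $c_t$ close enough to $c$. Hence $M^*=\infty$.

If $c=1$, follow the rule of (c) with $\epsilon=1/1000$. Before each step, wait for a trial whose $\theta$ is so large that $|\mu'-s|<\epsilon$, which Lemma 2 permits. Long and short steps then alternate, so $\ell=1\le0.037/\epsilon$. The bound on $\zeta_t$ applies unchanged, and again $M^*=\infty$. □

## References

Cai, Y., Gupta, A., Gupta, V., Guruganesh, G., Jiang, Y., Liaw, C., Mehta, A., Paes Leme, R., Velegkas, G., & Wang, D. (2026). Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440.

Cesa-Bianchi, N., Conconi, A., & Gentile, C. (2005). A second-order Perceptron algorithm. *SIAM J. Comput.*, *34*, 640–668.

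Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., & Singer, Y. (2006). Online passive-aggressive algorithms. *J. Mach. Learn. Res.*, *7*, 551–585.

Crammer, K., Kulesza, A., & Dredze, M. (2009). Adaptive regularization of weight vectors. *Advances in Neural Information Processing Systems*, *22*.

Maass, W., & Turán, G. (1994). How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, Vol. I. MIT Press.

Shor, N. Z. (1970). Convergence rate of the gradient descent method with dilatation of the space. *Cybernetics*, *6*, 102–108.

Shor, N. Z. (1985). *Minimization Methods for Non-Differentiable Functions*. Springer.

Yang, L., Jin, R., & Ye, J. (2009). Online learning by ellipsoid method. *Proc. 26th Int. Conf. on Mach. Learn.*
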